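# Exact Parallelization of Pareto Optimization for Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto Optimization for Subset Selection (POSS) chooses $k$ of $n$ variables by mutating one archived solution at a time. It is regarded as sequential, and its parallel version PPOSS is a different random process. We ask whether POSS itself can be run in parallel. For any objective and any $T\ge kn$, we reproduce the output distribution of $T$ iterations exactly on $N$ processors in $O(T/N+kT/(qn))$ expected rounds, where $q\in[1,2k]$ is the harmonic mean of the archive size. The speedup is thus linear up to $n/k$ processors in all cases, and up to $n$ processors when $q\ge k$. For large $n$ and $k$ with $k\le n^{1-\delta}$, and polynomially bounded $T\ge 1000kn$ and $N$, no method that even approximates this distribution can improve either limit by more than a constant factor. We also give submodular instances on which PPOSS needs $\Omega(k^2/\log^3(kN))$ rounds for a guarantee that our method reaches in $O(k\log k)$ rounds on $n$ processors. On other instances, with $k^{11}\le N\le n$, PPOSS is trapped near the ratio $1-1/e$ while POSS finds an optimum.

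## 1 Introduction

Subset selection asks for at most $k$ out of $n$ variables that maximize a given objective. It includes sparse regression and maximum coverage, and it is NP-hard. For a monotone objective with submodularity ratio $\gamma$, the greedy algorithm guarantees a fraction $1-e^{-\gamma}$ of the optimum [Das and Kempe, 2011].

Pareto optimization treats the subset size as a second objective and evolves an archive of non-dominated solutions [Friedrich and Neumann, 2014]. The POSS method reaches a guarantee of the same form in $2ek^2n$ expected iterations, and often outperforms the greedy algorithm in experiments [Qian *et al.*, 2015]. Crawford [2021] showed that $O(kn\log(1/\epsilon))$ iterations give this guarantee in expectation, up to a factor $1-\epsilon$.

Each iteration of POSS reads the archive left by the previous one. Qian *et al.* [2016] therefore considered POSS hard to parallelize and replaced it with PPOSS, which draws $N$ offspring from one parent. They proved that the worst-case guarantee survives. Their asynchronous variant, distributed POSS [Qian *et al.*, 2018] and general master–slave schemes [Zăvoianu *et al.*, 2015] also change the process. However, the worst-case guarantee is not the reason to use POSS. For submodular objectives, other methods come arbitrarily close to it in $O(\log n)$ rounds [Balkanski *et al.*, 2019; Ene and Nguyen, 2019]. POSS is valued for what it finds beyond the guarantee, and the existing parallel versions are not known to preserve that.

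In this paper, we ask how many parallel rounds are needed to obtain the output of POSS itself. We propose an exact method, XPOSS, and prove the following.

(1) For every objective and $T\ge kn$, XPOSS has the output distribution of POSS and takes $O(T/N+kT/(qn))$ expected rounds, where $q$ is the harmonic mean of the archive size. With $n^i$ processors, $1\le i\le 2k$, it takes $O(kT/(qni))$ expected rounds (Theorem 1).

(2) These bounds are optimal among all methods, both for arbitrary objectives and for monotone submodular objectives with $q\ge k$. This holds for $k\le n^{1-\delta}$, $N\ge n$ and $1000kn\le T\le N^{O(1)}$, as long as $\log_n N$ is at most a small constant times $\min\{k,n^{\delta/2}\}$ (Theorem 4).

(3) On monotone submodular objectives, XPOSS with $n$ processors reaches the expected ratio $1-1/e$ in $O(k\log k)$ expected rounds (Theorem 2), whereas PPOSS can need $\Omega(k^2/\log^3(kN))$. For large $k$ and $k^{11}\le N\le n$, PPOSS can also lose almost the whole gap between the optimum and the guarantee (Theorem 5).

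Fixing the random choices in advance and bounding chains of dependence is a known approach for greedy independent sets [Blelloch *et al.*, 2012] and Metropolis chains [Feng *et al.*, 2021]. Those analyses exploit the structure of the problem being solved. Here the objective is arbitrary, and the parallelism comes from Pareto dominance: a large solution affects smaller ones only through a mutation that deletes a variable, and such mutations are rare. For $N>n$ we add speculative evaluation, as in prefetching [Brockwell, 2006].

Section 2 gives the problem and the model. Section 3 presents XPOSS and proves the upper and lower bounds. Section 4 compares it with PPOSS, and Section 5 concludes.

## 2 Subset Selection

We use the maximization form of the problem. Throughout, $2\le k\le n/2$ and $K=2k$.

**Definition 1** (Subset Selection). *Given $V=\{X_1,\dots,X_n\}$, an objective $f:2^V\to\mathbb R$ and an integer $k$, find a set $S\subseteq V$ with $|S|\le k$ that maximizes $f(S)$. The maximum is denoted by $OPT$.*

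A method with $N$ processors works in *rounds*. In each round it evaluates $f$ on at most $N$ sets, which may depend on its random choices and on the values obtained in earlier rounds. Other computation is accounted for in Section 3.3.

### 2.1 The POSS and PPOSS Methods

Let $\bar f(S)=f(S)$ if $0<|S|<K$, and $\bar f(S)=-\infty$ otherwise. A set $S$ *weakly dominates* $S'$ if $\bar f(S)\ge\bar f(S')$ and $|S|\le|S'|$. It *dominates* $S'$ if, in addition, one of these inequalities is strict.

---
**Algorithm 1** POSS

1. Let $P=\{\emptyset\}$.
2. Repeat $T$ times:
   - Choose a parent $S\in P$ uniformly at random.
   - Form an offspring $S'$ by flipping the membership of each variable independently with probability $1/n$.
   - If no member of $P$ dominates $S'$, remove the members that $S'$ weakly dominates and insert $S'$.
3. Return the member of size at most $k$ with the largest value of $\bar f$.
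---

An iteration of PPOSS chooses one parent, evaluates $N$ independent offspring of it in one round, and applies the update rule to each of them.

In both methods, the archive $P$ always contains $\emptyset$. Its members have distinct sizes in $\{0,\dots,K-1\}$, and their $\bar f$ values increase strictly with size.

**Definition 2** (Mean Archive Size). *Let $P_t$ be the archive of POSS after $t$ iterations. For given $f$ and $T$, define $q\in[1,K]$ by*
$$\frac Tq=\sum_{t=0}^{T-1}\mathbb E\left[\frac1{|P_t|}\right].$$

## 3 Exact Parallel Pareto Optimization

We first encode the randomness of POSS so that the sizes of each parent and offspring are known before $f$ is evaluated.

A *ticket* $v$ consists of a uniformly random size $a_v\in\{0,\dots,K-1\}$ and two sets of ranks, $D_v\subseteq\{1,\dots,a_v\}$ and $A_v\subseteq\{1,\dots,n-a_v\}$. Each rank is included independently with probability $1/n$. For $|S|=a_v$, the set $\mu_v(S)$ is obtained by deleting the variables whose ranks within $S$ lie in $D_v$, and adding those whose ranks within $V\setminus S$ lie in $A_v$. This is the mutation of POSS, and the resulting size
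$$b_v=a_v-|D_v|+|A_v|$$
does not depend on $S$.

The *ticket process* reads independent tickets $1,2,\dots$ in order. If the archive has a member $S$ of size $a_v$, then $v$ is *active*, and the archive is updated with $\mu_v(S)$. Otherwise nothing happens. Crawford [2021] also selects parents by a uniform size. Given the past, the next active ticket picks a uniform member of the archive, so the active tickets perform exactly the iterations of POSS. The wait for an active ticket has mean $K/|P|$. Hence the position $M$ of the $T$-th active ticket satisfies
$$\mathbb E[M]=KT/q. \tag{1}$$

A ticket $u$ is *relevant* if $0<b_u<K$ and $D_u,A_u$ are not both empty. Other tickets never change the archive. We write
$$u\to v\quad\text{if } u<v,\ \ u\text{ is relevant, and } b_u\le a_v .$$
A *block* is a sequence of $m=Kn$ tickets. The *depth* of $v$ is the number of tickets in a longest chain $u_1\to\cdots\to v$ within its block, and $L$ denotes the largest depth in the block. These quantities do not depend on $f$.

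Finally, we rank sets by larger $\bar f$ value, then by smaller size, then by later creation. The *best* set of a collection is the first in this order. The members of the archive at the start of a block count as created before its tickets.

---
**Algorithm 2** XPOSS

1. Let $P=\{\emptyset\}$ and $t=0$.
2. While $t<T$:
   - Draw a block of tickets.
   - For $d=1,\dots,L$, do the following **in parallel** for all tickets $v$ of depth $d$:
     - Let $W_v$ be the best among the members of $P$ of size at most $a_v$ and the offspring of the active tickets $u\to v$.
     - Declare $v$ active if $|W_v|=a_v$.
     - If $v$ is active and relevant, evaluate its offspring $\mu_v(W_v)$.
   - Keep the first $T-t$ active tickets, or all of them if there are fewer. Update $P$ with the offspring of the relevant ones in ticket order, and add the number kept to $t$.
3. Return the best member of $P$ of size at most $k$.
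---

### 3.1 Linear Speedup in the Number of Rounds

Theorem 1 rests on two lemmas. The first shows that $\to$ captures every dependence between tickets. The second shows that a block of $Kn$ tickets has expected depth only $O(K)$. We have not optimized the constants.

**Lemma 1.** *Run the ticket process on a block, starting from an archive $P$. After any prefix of the block and for any $j\ge0$, the largest archive member of size at most $j$ is the best set of size at most $j$ among $P$ and the offspring of the active relevant tickets in the prefix.*

*Proof.* The largest member of size at most $j$ is also the unique one with the largest value. This proves the claim for the empty prefix.

Suppose that the claim holds with this member equal to $W$, and that an offspring $S'$ arrives. If $|S'|>j$, the update does not touch any set of size at most $j$. So let $|S'|\le j$.

If $\bar f(W)>\bar f(S')$, then $W$ is not removed and still has the largest value. If the values are equal and $|W|<|S'|$, then $S'$ is rejected. In both cases $W$ ranks above $S'$, as required.

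Otherwise $S'$ ranks above $W$. A member dominating $S'$ would have size at most $j$ and value at least $\bar f(W)$, so it would be $W$. But $W$ does not dominate $S'$. Thus $S'$ is inserted, and it has the largest value among the members of size at most $j$. □

**Lemma 2.** *For a block of $m=Kn$ tickets, $\mathbb E[L]\le 320K$.*

*Proof.* Call a relevant ticket $u$ *descending* if $b_u\le a_u$, and call $a_u-b_u\ge0$ its *drop*. A descending ticket with drop $d$ has $|D_u|\ge s$, where $s=\max\{1,d\}$. Therefore, for each $a$ and $d$,
$$\Pr[a_u=a,\ u\text{ is descending with drop }d]\le\frac1K\cdot\frac{(K/n)^s}{s!}\le\frac1{n\,d!}. \tag{2}$$

Take a chain $u_1\to\cdots\to u_L$. Let $w_1<\dots<w_p$ be the descending tickets among $u_1,\dots,u_{L-1}$, let $d_1,\dots,d_p$ be their drops, and put $\sigma=\sum_i(1+d_i)$. Along the chain, the parent size falls by at most $d_i$ after $w_i$, and it rises by at least one after every other ticket. The total rise is at most $K-1$. Hence $(L-1-p)-\sum_i d_i\le K-1$, that is,
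$$L\le K+\sigma .$$
For the same reason, $a_{w_{i+1}}\ge b_{w_i}$ for all $i<p$. Call any increasing sequence of descending tickets with this property *admissible*, including the empty sequence. Then $2^L$ is at most the sum of $2^{K+\sigma}$ over all admissible sequences.

Fix the positions and drops of such a sequence. Its parent sizes are determined by the nonnegative gaps $g_1=a_{w_1}$ and $g_{i+1}=a_{w_{i+1}}-b_{w_i}$. These satisfy
$$\sum_i g_i=a_{w_p}+\sum_{i<p}d_i\le K+\sigma-p .$$
So there are at most $\binom{K+\sigma}{p}\le2^{K+\sigma}$ choices of parent sizes. By Eq. (2) and the independence of the tickets,
$$\mathbb E[2^L]\le4^K\sum_{p=0}^m\binom mp\Big(\sum_{d\ge0}\frac{4^{1+d}}{n\,d!}\Big)^p=4^K\Big(1+\frac{4e^4}{n}\Big)^{Kn}\le2^{320K}.$$
Jensen's inequality completes the proof. □

**Theorem 1.** *Let $f$ be any objective and let $T\ge kn$. The final archive and the output of XPOSS have exactly the same distribution as those of POSS after $T$ iterations. The number $R$ of rounds satisfies the following.*

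*(1) For every $N$, $\mathbb E[R]=O(T/N+kT/(qn))$, and at most $3T$ evaluations are made.*

*(2) If $N\ge n^i$ for an integer $1\le i\le K$, speculative evaluation gives $\mathbb E[R]=O(kT/(qni))$.*

*Proof.* Apply Lemma 1 to the prefix before $v$, with $j=a_v$. By induction on depth, $W_v$ is the largest member of size at most $a_v$ in the archive that the ticket process holds when it reads $v$. Thus XPOSS finds the same active tickets and offspring as the ticket process, and it is exact.

Let $B=\lceil M/m\rceil$ be the number of blocks. Since $T/(qn)\ge1/2$, Eq. (1) gives
$$\mathbb E[B]\le T/(qn)+1\le3T/(qn). \tag{3}$$
Whether a block is started depends only on the earlier blocks. By Wald's identity and Lemma 2, the expected sum of $L$ over all blocks is at most $320K\,\mathbb E[B]$.

For claim (1), there are at most $T+m\le3T$ evaluations. A depth containing $x$ of them takes at most $x/N+1$ rounds. Hence $\mathbb E[R]\le3T/N+320K\,\mathbb E[B]$.

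For claim (2), split the tickets of each depth into groups of at most $n-1$, and list the groups in order of depth. A block has at most $L+2K$ groups. We process $i$ consecutive groups in one round.

For a ticket $v$ in these groups, define $W_v^\circ$ like $W_v$, but using only $P$ and the offspring from earlier rounds. This set is known before the round starts. The true $W_v$ is either $W_v^\circ$ or the offspring of a ticket in an earlier group of the current round. By induction, every offspring needed in this round has the form
$$\mu_{v_p}\circ\cdots\circ\mu_{v_1}(W^\circ_{v_1}),$$
where $v_1,\dots,v_p$ come from distinct groups, taken in order. Each group contributes one ticket or none, so there are fewer than $n^i$ such expressions.

We evaluate all of them that are well defined, and then resolve the $i$ groups from the stored values. A block takes at most $(L+2K)/i+1$ rounds, which is $O(K/i)$ in expectation. Eq. (3) and Wald's identity give the claim. □

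The exactness argument only requires that a ticket wait for its predecessors under $\to$. Within a block, the processors may therefore work asynchronously without any change to the output.

### 3.2 The Approximation Guarantee is Reached Early

Every guarantee for the output of POSS now holds for XPOSS. For the standard guarantee, the number of rounds does not depend on $q$. The argument below is due to Crawford [2021], who builds on Mirzasoleiman *et al.* [2015]. We adapt it to blocks and to the tie-breaking rule of POSS.

**Theorem 2.** *Let $f$ be monotone with $f(\emptyset)=0$. Let $\gamma\in(0,1]$ satisfy*
$$\sum_{X\in O}\big(f(S\cup\{X\})-f(S)\big)\ge\gamma\big(f(S\cup O)-f(S)\big)$$
*whenever $|S|<k$ and $|O|\le k$. After $B=\lceil e\ln(3k/\gamma)\rceil$ complete blocks, the best member of size at most $k$ has expected value at least $(1-e^{-\gamma})\,OPT$. These blocks take $O((1+n/N)\,k\log(k/\gamma))$ expected rounds.*

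*Proof.* A block takes at most $m/N+L$ rounds, so the bound on rounds follows from Lemma 2.

Let $O$ be an optimal set with $|O|=k$, and put $x=\gamma/k$. Divide the tickets into $k$ stages of length $2nB$. Let $OPT-\Delta_j$ be the largest $f$ value of a member of size at most $j$ after stage $j$. Then $\Delta_0=OPT$ and $0\le\Delta_j\le\Delta_{j-1}$.

A ticket in stage $j$ *succeeds* if it selects the currently best member $S$ of size at most $j-1$ and flips exactly one variable $X$, which lies in $O$. This has probability at least $1/(2en)$. So the stage has no success with probability at most $e^{-B/e}\le x/3$.

At the first success, $X$ is uniform in $O$ and $f(S)\ge OPT-\Delta_{j-1}$. Afterwards some member of size at most $j$ has value at least $f(S\cup\{X\})$. The conditional mean of this value is at least $f(S)+x(OPT-f(S))$. Thus
$$\mathbb E[\Delta_j]\le(1-x+x^2/3)\,\mathbb E[\Delta_{j-1}]\le e^{-x}\,\mathbb E[\Delta_{j-1}],$$
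which gives $\mathbb E[\Delta_k]\le e^{-\gamma}OPT$. □

### 3.3 Speedup in the Running Time

The scheduling can also be done in parallel. We use a concurrent-read concurrent-write PRAM with unit-cost arithmetic and unit-cost uniform and geometric random variables.

**Theorem 3.** *Let $N\le n$ and $T\ge kn$, and suppose that an evaluation takes time at most $t_e$. Then XPOSS can be implemented in expected time*
$$O\big((t_e+k\log^2n)\,(T/N+kT/(qn))\big).$$

*Proof.* Store sets as sorted lists, so that forming and evaluating an offspring takes time $O(t_e+k)$. Draw the ranks of each ticket by geometric jumps.

For each block, build a two-dimensional range tree. Its points are $(u,b_u)$ for the relevant tickets $u$, and $(0,|S|)$ for $S\in P$. Each node stores the best evaluated set and the earliest unfinished ticket below it. Building the tree takes time $O((m/N)\log^2n)$, and a batch of $N$ queries or updates takes time $O(\log^2n)$. Each $W_v$ is found by one query.

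Let $\tau(j)$ be the earliest unfinished relevant ticket $u$ with $b_u\le j$, or $\infty$ if there is none. The tickets of the next depth are exactly the unfinished $v$ with $v\le\tau(a_v)$. For each parent size, they form an interval in the ordered list of tickets with that size. They can therefore be found by $K$ queries and binary searches, and assigned to processors by prefix sums.

At the end of the block, a prefix sum locates the last ticket to keep. By Lemma 1, another $K$ queries give the new archive.

This bookkeeping costs $O((m/N+L(K/N+1))\log^2n)$ per block, which is $O((m/N)\log^2n)$ in expectation. By Eq. (3), its expected total is $O(kT\log^2n/N)$. Adding $O(t_e+k)$ for each round proves the theorem. □

### 3.4 Limits of Further Acceleration

We now prove a lower bound for all methods. A method may evaluate any sets, need not follow the run of POSS, and only has to approximate the distribution of the returned subset.

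**Theorem 4.** *Let $0<\delta<1$, $k\le n^{1-\delta}$, $N\ge n$ and $T\ge1000kn$. Put $\ell=\lceil(4/\delta)\log_n(NT)\rceil$, and assume $\ell\le\min\{k/2,\ n^{\delta/2}/256\}$. Consider a method with $N$ processors and at most $r$ rounds. Suppose that, for every $f$ in a class $\mathcal F$, its output is within total variation distance $1/2$ of the output of POSS after $T$ iterations.*

*(1) If $\mathcal F$ contains all monotone submodular objectives with $q\ge k$, then $r=\Omega(T/(n\ell))$.*

*(2) If $\mathcal F$ contains all objectives, then $r=\Omega(kT/(n\ell))$.*

We hide a long path in the objective [Horn *et al.*, 1994] and reveal it round by round [Balkanski and Singer, 2018]. An ordinary path, with one improving flip per step, would lose a factor $k$. We need $\Omega(k)$ improving flips at every step, including the deletion steps, and yet a parallel method must be unable to skip ahead.

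**The construction.** The assumptions imply $\ell\ge8$, $k\ge16$ and $k/n<10^{-6}$. Let $w=\lfloor n/(16k)\rfloor$. Give each variable one of $8\ell$ *registers* and a *label* in $\mathbb Z_w$, so that each pair is given to at least $k/\ell$ variables. This is possible because $8\ell w\lceil k/\ell\rceil\le16kw\le n$.

A register is *light* in $S$ if it holds at most $k/(2\ell)$ variables of $S$. Its *reading* is the sum of the labels of these variables. We say that $S$ *shows* $y\in\mathbb Z_w$ if some light register reads $y$. For a fixed $S$ and a uniform $y$,
$$\Pr[S\text{ shows }y]\le8\ell/w\le256\,\ell k/n\le n^{-\delta/2}. \tag{4}$$

Let $Z=\lfloor T/(1000n)\rfloor$ for claim (1), and $Z=\lfloor kT/(1000n)\rfloor$ for claim (2). In both cases $2\ell\le k\le Z\le T$. Draw $y_1,\dots,y_Z$ independently and uniformly from $\mathbb Z_w$.

An index $d\in\{0,\dots,Z\}$ is *certified* by $S$ if $S$ shows $y_j$ for every $j\ge1$ with $d-\ell<j\le d$. Let $h(S)$ be the largest index certified by $S$. With $g(j)=j(2n+2-j)$, define
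$$f_1(S)=g(|S|)+\begin{cases}h(S)/Z,&|S|\in\{k-1,k\},\\0,&\text{otherwise.}\end{cases}$$
The increments of $g$ are at least $3$, its second differences equal $-2$, and the added term lies in $[0,1]$. So $f_1$ is submodular, and a larger set always has a larger value.

Let $f_2$ agree with $f_1$, except that $f_2(\{X_1\})=g(k-2)$ and $f_2(S)=0$ for $|S|>k$. We use $f_1$ for claim (1) and $f_2$ for claim (2).

**Lemma 3.** *If $|S|=k$, at least $k/2$ variables $X\in S$ satisfy $h(S\setminus\{X\})\ge h(S)$. If $|S|=k-1$, at least $k$ variables $X\notin S$ satisfy $h(S\cup\{X\})\ge\min\{h(S)+1,Z\}$.*

*Proof.* Choose at most $\ell$ light registers whose readings certify $h(S)$, and call them witnesses. Together they hold at most $k/2$ variables of $S$. Deleting any other variable preserves their readings, which proves the first claim.

Call a register full if it holds at least $\lfloor k/(2\ell)\rfloor\ge k/(4\ell)$ variables of $S$. At most $4\ell$ registers are full, so at least $3\ell$ are neither full nor witnesses. Each of these stays light when one variable is added. Each also has at least $k/\ell$ variables whose label would change its reading to $y_{h(S)+1}$; if $h(S)=Z$, any label will do. This gives at least $3k$ variables, of which fewer than $k$ lie in $S$. □

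**Lemma 4.** *For every choice of $y_1,\dots,y_Z$, and for both $f_1$ and $f_2$, the output $S$ of POSS satisfies $h(S)=Z$ with probability at least $0.9$. For $f_1$, we also have $q\ge k$.*

*Proof.* We first follow the ticket process until the sizes $k-1$ and $k$ are occupied.

Under $f_1$, an occupied size stays occupied. Each ticket fills the smallest empty size with probability at least $1/(2eK)$, by adding one variable to the member just below it. Thus the sizes $0,\dots,k$ are occupied after at most $4ek^2$ expected tickets, and all $K$ sizes after at most $2eK^2$. Every later ticket is active. Hence $\mathbb E[M]\le T+2eK^2\le2T$, and Eq. (1) gives $q\ge k$.

Under $f_2$, the same argument applies to the sizes $0,\dots,k$ until $\{X_1\}$ is first generated. Summing over the parent sizes, a ticket generates this set for the first time with probability at most
$$\frac1K\Big(\frac1n+\frac1{n^2}+\sum_{a\ge2}n^{-(a-1)}\Big)\le\frac3{Kn}.$$
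So this happens before the sizes $0,\dots,k$ are occupied with probability at most $4ek^2\cdot3/(Kn)<0.01$. We count that event as a failure and stop. Otherwise, the sizes $k-1$ and $k$ stay occupied forever, and $\{X_1\}$ is generated within $eKn$ further expected iterations, by a mutation of $\emptyset$ if not earlier. From then on the archive has exactly four members, of sizes $0$, $1$, $k-1$ and $k$.

In both cases the archive now has at most $Q$ members, where $Q=K$ for $f_1$ and $Q=4$ for $f_2$. Let $\alpha$ and $\beta$ be the $h$ values of the members of sizes $k-1$ and $k$. Neither can decrease, so
$$\Phi=2\beta+\mathbf 1[\alpha\ge\beta]$$
cannot decrease either.

Suppose that $\beta<Z$. If $\alpha\ge\beta$, an addition from Lemma 3 increases $\beta$. If $\alpha<\beta$, a deletion from Lemma 3 makes $\alpha\ge\beta$. Either way, an iteration increases $\Phi$ with probability at least $k/(2enQ)$. Thus $\beta=Z$ after at most $4enQZ/k\le16eT/1000$ further expected iterations.

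The expected number of iterations until success or failure is at most $4ek^2+eKn+16eT/1000<0.06\,T$. By Markov's inequality, $\beta=Z$ after $T$ iterations with probability at least $0.93$. POSS then returns its member of size $k$. □

*Proof of Theorem 4.* Suppose that $(r+1)\ell\le Z$. Fix the random choices of the method, and treat its output as a query in round $r+1$.

Let $h_d(S)$ be the largest index at most $d$ that $S$ certifies. It depends only on $y_1,\dots,y_d$. Consider a modified run in which the queries of round $t$ are answered using $h_{t\ell}$ in place of $h$. In this run, the queries of round $t$ are independent of all $y_j$ with $j>(t-1)\ell$.

Call a query of round $t$ *lucky* if it certifies some index $d\ge t\ell$. It must then show $y_{d-\ell+1},\dots,y_d$, and all these indices exceed $(t-1)\ell$. By Eq. (4), a given query is lucky with probability at most $Zn^{-\delta\ell/2}\le Z/(NT)^2$. There are at most $NZ$ queries and $Z\le T$. So some query is lucky with probability at most $1/N<0.1$.

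If no query is lucky, the modified run coincides with the true run, and the output $S$ has $h(S)<(r+1)\ell\le Z$. By averaging, there is a choice of $y_1,\dots,y_Z$ for which the randomized method returns a set with $h(S)=Z$ with probability less than $0.1$. By Lemma 4, its total variation distance from POSS exceeds $0.8$, a contradiction. Therefore $r>Z/\ell-1\ge Z/(2\ell)$. □

An exact method, stopped after twice its worst-case expected number of rounds, has total variation error at most $1/2$. So Theorem 4 also bounds expected rounds, and Theorem 1 matches it.

**Corollary 1.** *Fix $\delta$, assume the conditions of Theorem 4, and let $T\le N^{O(1)}$. The optimal worst-case expected number of rounds for reproducing the output distribution of POSS is*

*(1) $\Theta(T/(n\log_nN))$ over monotone submodular objectives with $q\ge k$;*

*(2) $\Theta(kT/(n\log_nN))$ over all objectives.*

For the customary budget $T=\lfloor2ek^2n\rfloor$ and $N=n^i$ in this range, these bounds are $\Theta(k^2/i)$ and $\Theta(k^3/i)$.

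## 4 Comparison with PPOSS

Giving all $N$ offspring the same parent has two costs. First, PPOSS works near only one size in each round. Second, it follows the steepest improvement, whereas POSS tends to follow the most frequent one. The second effect is known for single-objective evolutionary algorithms [Jansen *et al.*, 2005].

**Theorem 5.** *(1) For $f(S)=|S|$ and any $N$, PPOSS needs $\Omega(k^2/\log^3(kN))$ iterations to reach expected value $(1-1/e)\,OPT$.*

*(2) Fix $\eta\in(0,1)$, let $k$ be sufficiently large, and let $k^{11}\le N\le n$. There is a monotone submodular $f$ for which each of the following holds with probability $1-O(1/k)$. POSS finds an optimal solution within $n$ iterations. The output of PPOSS has value at most $(1-1/e+\eta)\,OPT$ throughout its first $N^{\eta k/5}$ iterations.*

*Proof.* For claim (1), put $J=\lceil\log_2(Nk^3)\rceil$ and consider $t\le k^2$ iterations. Some offspring flips more than $J$ variables with probability at most $tN/(J+1)!\le1/k$. Until that happens, consecutive occupied sizes differ by at most $J$. So if the largest size is $H$, the archive has at least $(H+J)/J$ members.

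An iteration without such an offspring increases $H$ only if its parent is among the $J$ largest members. This has probability at most $J^2/(H+J)$, and $H^2$ then grows by at most $2J(H+J)$. Let $G$ be the event that no such offspring appears in the $t$ iterations. Summing the increments gives $\mathbb E[H^2\mathbf 1_G]\le2J^3t$. The expected output value is therefore at most $\sqrt{2J^3t}+1$, while $OPT=k$.

For claim (2), let $c=\lceil4kn/N\rceil$. Color $c$ variables blue and $k^3c$ variables red, and leave the rest uncolored. The colored fraction is $\rho\le10k^4/N\le N^{-1/2}$. For a set $S$ with $x$ red and $y$ blue variables, let
$$f(S)=1-\max\{0,\,1-x/k\}\,e^{-(1+\eta)y/k}.$$
All marginal gains are nonnegative and nonincreasing, so $f$ is monotone submodular. Any $k$ red variables give $OPT=1$. For $0<x\le\eta k/2$, we have $-\ln(1-x/k)<(1+\eta)x/k$. This gives the following property.

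(∗) A set that is not all blue and has at most $\eta k/2$ red variables is worth less than an all-blue set of the same size.

Consider POSS until it first flips a blue variable. Let $j$ be the largest size, up to $k$, of an all-red member. Such a member can be replaced only by another all-red set of size $j$. While $j<k$, an iteration increases $j$ with probability at least $(k^3c-k)/(eKn)\ge k^2c/(4en)$.

The expected time until $j=k$ or a blue variable is flipped is thus at most $4en/(kc)\le en/k^2$. Each iteration flips a blue variable with probability at most $c/n$, so this occurs during that period with probability at most $4e/k$. Markov's inequality now gives the statement for POSS.

Call an iteration of PPOSS *regular* if no offspring gains two or more colored variables, and some offspring equals the parent plus one blue variable. An iteration is irregular with probability at most
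$$N\rho^2/2+\big(1-(c-K)/(en)\big)^N\le50k^8/N+e^{-2k/e}=O(k^{-3}).$$

While all iterations are regular, the archive consists of all-blue sets of sizes $0,\dots,H$ for some $H$. To see this, let the parent have size $j$. Take an offspring of size $s<K$ that is not all blue. It has at most one red variable and at most $j+1$ colored variables. By (∗), it is dominated by an all-blue set of size $\min\{s,j+1\}$, and such a set is present in the archive or among the offspring.

In a regular iteration with $H<K-1$, the value of $H$ increases whenever the largest member is selected. So the expected time until $H=K-1$ or an irregular iteration occurs is at most $K^2$. Hence the archive fills with all-blue sets with probability $1-O(1/k)$.

By (∗), the archive then stays all blue until some offspring gains more than $\eta k/2$ red variables. For one offspring, this has probability at most $\rho^{\eta k/2}\le N^{-\eta k/4}$. Over $N^{\eta k/5}$ iterations, the probability is at most $N^{1-\eta k/20}=O(1/k)$. Finally, an all-blue set of size at most $k$ has value at most $1-e^{-1-\eta}\le1-1/e+\eta$. □

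When $N=n$ is polynomial in $k$, Theorem 2 and claim (1) separate the two methods by a factor $\Omega(k/\log^4k)$ in rounds. On the instance of claim (2), XPOSS finds the optimum with the same probability as POSS.

## 5 Conclusion

We have shown that POSS can be parallelized without changing its output distribution. For any objective and at least $kn$ iterations, the speedup in rounds is linear up to about $qn/k$ processors. In the range of Corollary 1, this limit is tight both in general and for well-filled archives, and further processors give only a logarithmic gain. Replacing POSS with PPOSS can cost both rounds and solution quality. Our results are theoretical, and the constants in the proofs are large. The practical speedup remains to be measured, and the optimal number of rounds for $k=n^{1-o(1)}$ remains open.
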